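# Byzantine-Robust Distributed Gradient Descent Needs an Honest Majority Only on Average

Claude

*Autonomous unpublished manuscript*

***Abstract*—Cao and Lai showed that a server holding $n_0$ clean samples can learn a $d$-dimensional strongly convex model to accuracy $O(\sqrt{d/n_0})$, however many of its $m$ workers are Byzantine. This bound gains nothing from the $n$ samples held by each worker. We keep their guarantee and strengthen it without restricting the attackers in any single round. Let $\epsilon$ be the fraction of all messages that turn out to be corrupted, and let $\gamma=1-2\epsilon$. If $\gamma>0$, our algorithm converges linearly, with an exponent proportional to $\gamma$ and free of the condition number, to accuracy $O\big(\sqrt{d/(\gamma mn)}+\epsilon\sqrt{\log(1/(\epsilon\gamma))/n}\big)$. It does not know $\epsilon$. The attackers may see all data and capture all workers in rounds of their choice. We prove that the threshold $1/2$ is sharp, and that the accuracy is minimax optimal up to a factor $\sqrt{\log(1/\epsilon)}$ in the dimension-free term. A polynomial-time version has the same threshold and is minimax optimal when $d\ge\epsilon m$.**

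***Index Terms*—Byzantine attacker, distributed learning, minimax rate, time-varying attack.**

## I. Introduction

Large learning problems are often solved by a parameter server that repeatedly collects gradients from many workers. The purpose is to obtain the accuracy of the pooled data without moving the data. Byzantine workers, which may report anything, put this purpose at risk. Their number need not be stable: a virus or a compromised channel can affect the whole system for a while and then disappear.

Most defenses assume that the attackers form a minority in every round [2]–[6]. Let there be $m$ workers with $n$ samples each, of which a fraction $\epsilon$ is Byzantine. Yin *et al.* [4] analyze coordinate-wise aggregation and prove the lower bound $\Omega(\epsilon/\sqrt n+\sqrt{d/(mn)})$. Su and Xu [5] use spectral filtering to improve the dependence on the dimension $d$. Zhu *et al.* [6] obtain $\sqrt{\epsilon/n+d/(mn)}$ up to logarithms, for known $\epsilon$ and gradients of bounded covariance. Their variant with a proven breakdown point of $1/2$ has $d^2$ in place of $d$.

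A second group of works gives the server $n_0$ clean samples [1], [7], [8], as in semi-verified learning [9]. Cao and Lai [1, Theorem 1] prove linear convergence to accuracy $O(\sqrt{d/n_0})$ under arbitrary, time-varying attacks. As they observe, the server could reach this accuracy alone. Liu *et al.* [10] remove the factor $\sqrt d$ when there are enough workers, a known fraction of them is honest in every round, and the clean samples are hidden from the attackers. Their bound retains a term of order $1/\sqrt{n_0}$.

Several works study how attacks vary over time. Turan *et al.* [11] allow rounds with a Byzantine majority, provided the workers' states follow a Markov chain to which the algorithm is tuned. Dorfman *et al.* [12] give rates that depend on how often the attackers change identity. Dahan and Levy [13] treat asynchronous updates from a fixed Byzantine set, whose share of the updates is bounded at every time. These results do not cover an adversary that freely chooses when to capture the entire system.

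In this paper, we strengthen [1, Theorem 1] against exactly such an adversary. Our algorithm always has error $O(\sqrt{d/n_0})$. In addition, whenever fewer than half of all messages received so far are corrupted, it converges to essentially the accuracy that would be optimal against a *fixed* minority of the same proportion. For example, let $d\ge m$, and let the attackers control every worker in 49% of the rounds, possibly the last ones. The error still falls to the attack-free rate $O(\sqrt{d/(mn)})$ in $O(\log(mn/n_0))$ rounds. To our knowledge, no earlier result improves on $\sqrt{d/n_0}$ in this setting.

The algorithm has three parts.

1. The server corrects its own gradient by a vector learned from the workers. This device comes from [14], [15], and was combined with robust aggregation in [16]. We use it because it turns the messages of *different* rounds into estimates of the *same* vector.
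2. Each round is reduced to an estimate and a reliability weight, in the spirit of Forney's generalized minimum distance decoding [17]. Our two decoders build on resilience [18], subspace filtering [19], and semidefinite weighting [20].
3. All past rounds vote, from coarse scales to fine ones. The vote is related to backtracking in noisy search [21] and to the heaviest-subtree rule [22].

The main new step is the analysis of the weights and the vote. It loses nothing in the threshold $1/2$, and it adapts to an unknown statistical error.

Section II gives the model and Section III the algorithm. Section IV establishes convergence, Section V gives lower bounds, and Section VI concludes. Longer proofs appear in the appendices.

## II. Model

Let $\Theta\subset\mathbb R^d$ be closed and convex, with diameter at most $R$. We seek the minimizer $\theta^*$ of $F(\theta)=\mathbb E f(X,\theta)$ over $\Theta$, where $\nabla F=\mathbb E\nabla f$. Call a random vector $Y$ $(\sigma,\alpha)$-sub-exponential if $\mathbb E e^{\lambda\langle Y,v\rangle}\le e^{\sigma^2\lambda^2/2}$ for all unit $v$ and all $|\lambda|\le1/\alpha$. We use the four assumptions of [1].

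*Assumption 1:* $F$ is $L$-strongly convex and $\nabla F$ is $M$-Lipschitz.

*Assumption 2:* $\nabla f(X,\theta^*)$ is $(\sigma_1,\alpha_1)$-sub-exponential. In particular, $\nabla F(\theta^*)=0$.

*Assumption 3:* For each $\theta\ne\theta^*$, the vector $(\nabla f(X,\theta)-\nabla f(X,\theta^*)-\nabla F(\theta))/\|\theta-\theta^*\|$ is $(\sigma_2,\alpha_2)$-sub-exponential.

*Assumption 4:* For each $\delta'>0$ there is an $M'$ such that $\nabla f(X,\cdot)$ is $M'$-Lipschitz with probability at least $1-\delta'$.

The server holds a dataset $\mathcal S_0$ of size $n_0$. Worker $j\in[m]$ holds a dataset $\mathcal S_j$ of size at least $n\ge n_0$. All samples are i.i.d. We write $\nabla\overline f^{(j)}$ for the average gradient over $\mathcal S_j$. Fix $\delta\in(0,1)$. By a union bound, we may fix $M'\ge M$ so that all the $\nabla\overline f^{(j)}$ are $M'$-Lipschitz with probability at least $1-\delta/4$.

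In round $t$, the server broadcasts $\theta_{t-1}$. The adversary knows the distribution, all datasets including $\mathcal S_0$, and all broadcasts so far. It chooses any set $\mathcal B_t\subseteq[m]$. The server receives $g_t^{(j)}=\nabla\overline f^{(j)}(\theta_{t-1})$ for $j\notin\mathcal B_t$, and arbitrary vectors for $j\in\mathcal B_t$. After $T$ rounds, put

$$\epsilon=\frac1{mT}\sum_{t=1}^T|\mathcal B_t|,\qquad \gamma=1-2\epsilon,\qquad \bar\gamma=\max\{\gamma,1/m\}.$$

These quantities only describe the attack that took place. They are neither constrained nor known to the server. Throughout, $C$ and $c$ denote positive universal constants.

## III. Algorithm

Choose a contraction parameter $\beta\in(0,1/8]$. Set $q=2^{-15}\beta$, $\ell=d+\log(8/\delta)$, and

$$\Delta_0=4\sigma_1\sqrt{\frac{\ell}{n_0}},\qquad \Delta_*=4\sigma_1\sqrt{\frac{\ell}{mn}},\qquad \nu=6\sigma_1\sqrt{\frac{m+\ell}{mn}}.$$

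For real $k\in[1,m]$, let

$$\phi(k)=4\sigma_1\sqrt{\frac{\ell/k+\log(em/k)}{n}},$$

and let $\phi(k)=\phi(1)$ for $0<k<1$. The algorithm uses $L,M,R,\sigma_1,\delta,\beta$ and the sample sizes, but nothing about the attack or the horizon. Table I lists its steps. Workers behave exactly as in [1].

TABLE I: SERVER ALGORITHM

| Step | Operation |
|---|---|
| Start | Set $x_0=0$ and $\theta_0=\mathcal P(0)$. Repeat steps 1–5 for $t=1,2,\dots$ |
| 1 | Broadcast $\theta_{t-1}$ and form $z_j=\nabla\overline f^{(0)}(\theta_{t-1})-g_t^{(j)}$ for $j\in[m]$. |
| 2 | Decode $(x_{t-1};z_1,\dots,z_m)$ into an estimate $y_t$ and a support $a_t\in[0,m]$. |
| 3 | Store $y_t$, the weight $w_t=(2a_t/m-1)_+$, and the radius $\rho_t=256q\lVert x_{t-1}-y_t\rVert$. |
| 4 | Compute $x_t$ by a vote among rounds $1,\dots,t$. |
| 5 | Set $\theta_t=\mathcal P(x_t)$. |

### A. Corrected Local Descent

The vector to be learned is $u^*=\nabla\overline f^{(0)}(\theta^*)$, the error of the server's gradient at the optimum. Given a guess $x$ for $u^*$, the server starts at a fixed point of $\Theta$ and runs $\lceil3(M/L)^2\log(2+2LR/\Delta_*)\rceil$ projected steps

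$$\vartheta\leftarrow\Pi_\Theta\big(\vartheta-\eta(\nabla\overline f^{(0)}(\vartheta)-x)\big),\qquad \eta=L/M^2.$$

The result is $\mathcal P(x)$. No communication is involved.

### B. Decoding One Round

Either of the following decoders may be used on the input $(x;z_1,\dots,z_m)$.

*Subset decoder.* Write $\bar z_A$ for the average of $z_j$ over $j\in A$. Call a nonempty set $A\subseteq[m]$ coherent if

$$\|\bar z_B-\bar z_A\|\le3\phi(|B|)+13q\|x-\bar z_A\|\quad\text{for all nonempty }B\subseteq A.\tag{1}$$

Singletons are coherent. Take a largest coherent set $A$, and return $y=\bar z_A$ and $a=|A|$. This takes time exponential in $m$.

*Spectral decoder.* First build a list of centers by a variant of the filter in [19]. Start with weights $\pi_j=1$, and repeat the following while some weight is positive.

1. Compute the weighted mean $\mu$ and $\Sigma=\sum_j\pi_j(z_j-\mu)(z_j-\mu)^\top$. Let $(\lambda_i,e_i)_{i\le8}$ be the top eigenpairs of $\Sigma$, and let $P$ project onto their span. If $d<8$, take $P=I$ and $\lambda_8=0$.
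2. Add the $m$ points $\mu+P(z_j-\mu)$ to the list. Stop if $\lambda_8=0$.
3. Put $h_j=\sum_{i\le8}\langle e_i,z_j-\mu\rangle^2/\lambda_i$, and multiply each $\pi_j$ by $1-h_j/\max_{i:\pi_i>0}h_i$.

Each full pass sets another weight to zero, so there are at most $m$ passes. For each listed center $u$, put $\xi_u=10\nu+70q\|x-u\|$ and maximize $\sum_j a^{(j)}$ over $a^{(j)}\in[0,1]$ and $v_j\in\mathbb R^d$, subject to

$$\|z_j-u-v_j\|\le\xi_u\ \ (j\in[m]),\qquad \sum_ja^{(j)}v_jv_j^\top\preceq m\nu^2I.\tag{2}$$

For the best center, return $a=\sum_ja^{(j)}$, which is positive, and $y=\sum_ja^{(j)}z_j/a$. By a Schur complement, (2) is a semidefinite program in the variables $a^{(j)}$ and $a^{(j)}v_j$. The decoder thus uses at most $m$ eigendecompositions and $m^2$ semidefinite programs, which we treat as exact polynomial-time operations.

### C. Voting Across Rounds

The weight that supports a point $v$ at scale $r$ is

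$$N_t(v,r)=\sum_{s\le t}w_s\,\mathbf 1\{\|y_s-v\|\le r,\ \rho_s\le r\}.$$

Thus a round abstains at scales finer than its radius. Let $r_i=2^{-i}\Delta_0$, $K=\lfloor\log_2(\Delta_0/\Delta_*)\rfloor$, and $c_0=0$. For $i=1,\dots,K$, let $c_i$ maximize $N_t(\cdot,2r_i)$ over

$$\{c_{i-1}\}\cup\{y_s:s\le t,\ \|y_s-c_{i-1}\|\le11r_i\}.$$

Set $x_t=c_K$. The vote is recomputed from $c_0$ in every round, so earlier decisions can be reversed.

## IV. Convergence Analysis

We first identify one event that depends only on the data. The rest of the analysis is deterministic, and therefore covers all attacks and all horizons at once.

### A. A Single Round

Define $J=1+\lceil\log_2(1+LR/\Delta_*)\rceil$ and

$$\Lambda=\max\Big\{\frac{\alpha_1^2}{\sigma_1^2},\frac{\sigma_2^2}{\beta^2L^2},\frac{\alpha_2}{\beta L}\Big\},\qquad D=d\log\frac{M'}{\beta L}+\log\frac J\delta.$$

We require, for a sufficiently large universal $C$,

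$$n_0\ge C\Lambda D,\qquad n\ge C\Lambda(D+\log m).\tag{3}$$

For $\beta=1/8$, the first condition is also needed in [1], up to constant and logarithmic factors. In the notation of that paper, contraction forces $\Delta_2<L/16$, and the proof uses $\Delta_i\le\sigma_i^2/\alpha_i$ for $i=1,2$. Since $n\ge n_0$, the second condition adds only the term $\log m$.

Put $\zeta_j=-\nabla\overline f^{(j)}(\theta^*)$ and $E_j(\theta)=\nabla\overline f^{(j)}(\theta)-\nabla\overline f^{(j)}(\theta^*)-\nabla F(\theta)$.

*Proposition 1:* Under Assumptions 1–4 and (3), the following hold together with probability at least $1-\delta$:

$$\|u^*\|\le\Delta_0,\qquad \|E_j(\theta)\|\le q(L\|\theta-\theta^*\|+\Delta_*)\quad(0\le j\le m,\ \theta\in\Theta),\tag{4}$$

$$\|\bar\zeta_{[m]}\|\le\Delta_*,\qquad \|\bar\zeta_B\|\le\phi(|B|)\ \ (\emptyset\ne B\subseteq[m]),\qquad \sum_{j=1}^m\zeta_j\zeta_j^\top\preceq m\nu^2I.\tag{5}$$

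The bounds on $u^*$ and $E_0$ need only the first condition in (3).

*Proof:* See Appendix A. ■

The remaining lemmas are stated on this event. The first shows that every honest message estimates $u^*$, and does so better when the current guess is good.

*Lemma 1:* For every $x$,

$$L\|\mathcal P(x)-\theta^*\|\le3\|x-u^*\|+\Delta_*.\tag{6}$$

If $\mathcal P(x)$ is broadcast, every honest worker $j$ satisfies

$$\|z_j-u^*-\zeta_j\|\le\omega:=6q(\|x-u^*\|+\Delta_*).\tag{7}$$

*Proof:* Assumption 1 gives

$$\|\vartheta-\eta\nabla F(\vartheta)-\theta^*\|^2\le(1-2\eta L+\eta^2M^2)\|\vartheta-\theta^*\|^2=(1-\eta L)\|\vartheta-\theta^*\|^2.$$

Also, $\nabla\overline f^{(0)}(\vartheta)-x=\nabla F(\vartheta)+E_0(\vartheta)+u^*-x$. By (4) and $q\le1/6$, one step takes a distance $r$ from $\theta^*$ to at most $(1-\eta L/3)r+\eta(\|x-u^*\|+q\Delta_*)$. The prescribed number of steps reduces the contribution of the initial distance to at most $\Delta_*/(2L)$. Summing the geometric series gives (6). Finally, $z_j-u^*-\zeta_j$ equals $E_0-E_j$ evaluated at $\mathcal P(x)$, so (7) follows from (4) and (6). ■

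Let $\psi=\phi$ for the subset decoder, and $\psi(k)=\nu\sqrt{m/k}$ for the spectral decoder. In both cases, on $(0,m]$, the function $\psi$ is nonincreasing and at least $\Delta_*$, and $k\psi(k)$ is nondecreasing. We read $0\cdot\psi(0)$ as $0$.

*Lemma 2:* In a round with $b$ attackers, the output $(y,a)$ and the radius $\rho=256q\|x-y\|$ satisfy:

- (i) If $b<m/2$, then $a\ge m-b$.
- (ii) If $a>b$, then $\|y-u^*\|\le\rho+256\,\psi(a-b)$.
- (iii) If $b\le m/4$, then $\|y-u^*\|\le\rho+256\big(\tfrac bm\psi(b)+\Delta_*\big)$.

*Proof:* See Appendix B. ■

Part (ii) applies even to rounds with a Byzantine majority. It says that a wrong estimate with support $a$ costs the adversary nearly $a$ messages.

### B. Many Rounds

Fix $T$ and a tolerance $\tau\ge\Delta_*$. Call round $t$ *accurate* if $\|y_t-u^*\|\le\rho_t+\tau$. Let $W^+$ and $W^-$ be the total weights of the accurate and inaccurate rounds up to $T$. The tolerance appears only in the analysis.

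*Lemma 3:* Suppose $\gamma>0$, and let

$$\tau=\begin{cases}256\,\psi(\gamma m/4),&\epsilon>1/32,\\ 256\big(8\epsilon\,\psi(8\epsilon m)+\Delta_*\big),&\epsilon\le1/32.\end{cases}\tag{8}$$

Then $W^+-W^-\ge\gamma T/2$.

*Proof:* Write $b_t=|\mathcal B_t|$ and $\gamma_t=1-2b_t/m$, so that $\sum_t\gamma_t=\gamma T$. By Lemma 2(i), $w_t\ge\gamma_t$ in every round.

Let $\epsilon>1/32$. By Lemma 2(ii), an inaccurate round has $a_t-b_t<\gamma m/4$. If $w_t>0$, this gives $-w_t>\gamma_t-\gamma/2$. If $w_t=0$, then $-w_t=w_t\ge\gamma_t$. Hence every round contributes at least $\gamma_t-\gamma/2$ to $W^+-W^-$.

Let $\epsilon\le1/32$. By Lemma 2(iii), an inaccurate round has $b_t>8\epsilon m$. There are at most $T/8$ such rounds, and each contributes $-w_t\ge\gamma_t-2$. Thus $W^+-W^-\ge\gamma T-T/4\ge\gamma T/2$. ■

The next result converts a surplus of accurate weight into contraction, whatever the order of the rounds.

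*Proposition 2:* For every $\tau\ge\Delta_*$,

$$\|x_T-u^*\|\le128\tau+16\beta^{\,W^+-W^-}\Delta_0.$$

If all rounds are accurate and have positive weight, the exponent may be replaced by $T$.

*Proof:* See Appendix C. ■

We can now state the main result.

*Theorem 1:* Let Assumptions 1–4 and (3) hold. With probability at least $1-\delta$, the following are true for all attacks and all $T\ge1$ simultaneously.

(a) Whatever the number of attackers, $\|\theta_T-\theta^*\|\le37\Delta_0/L$. This needs only the first condition in (3).

(b) If $\epsilon<1/2$, then

$$\|\theta_T-\theta^*\|\le\frac{C\sigma_1}{L}\left(\beta^{\gamma T/2}\sqrt{\frac{\ell}{n_0}}+\mathcal E\right),\tag{9}$$

where

$$\mathcal E=\begin{cases}\sqrt{\dfrac{\ell}{\bar\gamma mn}}+\epsilon\sqrt{\dfrac{\log(1/(\epsilon\bar\gamma))}{n}}&\text{for the subset decoder},\\[3mm] \sqrt{\dfrac{\ell}{\gamma mn}}+\sqrt{\dfrac{\epsilon}{\gamma n}}&\text{for the spectral decoder}.\end{cases}$$

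The second term is read as $0$ when $\epsilon=0$.

(c) If $|\mathcal B_t|\le p<m/2$ for all $t\le T$, then (9) also holds with $\epsilon=p/m$, the corresponding $\gamma$ and $\bar\gamma$, and $\beta^T$ in place of $\beta^{\gamma T/2}$. The algorithm need not know $p$.

*Proof:* The vote ensures $\|x_T\|\le\sum_{i\ge1}11r_i=11\Delta_0$. Together with (4) and (6), this gives (a).

For (b), take $\tau$ from (8). Lemma 3, Proposition 2 and (6) give

$$L\|\theta_T-\theta^*\|\le48\beta^{\gamma T/2}\Delta_0+385\tau.$$

It remains to check that $\tau\le C\sigma_1\mathcal E$. For the subset decoder, the two cases of (8) follow respectively from

$$\phi(\gamma m/4)\le4\sigma_1\sqrt{\frac{4\ell/(\bar\gamma m)+\log(4e/\bar\gamma)}n},\qquad 8\epsilon\,\phi(8\epsilon m)\le4\sigma_1\sqrt{\frac{8\epsilon\ell/m+64\epsilon^2\log(1/\epsilon)}n}.$$

For the spectral decoder, the corresponding quantities are $2\nu/\sqrt\gamma$ and $\nu\sqrt{8\epsilon}$. Each is at most $C\nu\sqrt{\epsilon/\gamma}$ in its range.

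For (c), compute $\tau$ from (8) with $\epsilon=p/m$. Lemma 2(i) gives $w_t>0$ and $a_t-|\mathcal B_t|\ge m-2p$ in every round. Every round is then accurate, by Lemma 2(ii) or (iii). Apply the last statement of Proposition 2. ■

Part (a) gives the accuracy of [1, Theorem 1] up to a constant. Part (b) could not come from a better analysis of the algorithm in [1]. That algorithm uses a direction within distance $\frac12\|\nabla\overline f^{(0)}\|$ of $\nabla\overline f^{(0)}$. For the loss $\frac L2\|\theta-X\|^2$ it therefore converges to the mean of $\mathcal S_0$, even without attackers.

The first term of (9) is dominated by the second as soon as $\gamma>0$ and

$$T\ \ge\ \frac2m\sum_{t\le T}|\mathcal B_t|+\frac{\log(mn/n_0)}{\log(1/\beta)}.$$

Thus every $m$ corrupted messages cost two rounds. The condition number affects the server's local work but not this count, whereas the contraction factor in [1] is at least $\sqrt{1-L^2/(4M^2)}$.

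## V. Lower Bounds

Consider the loss $f(X,\theta)=\frac L2\|\theta-X\|^2$ with $X\sim\mathcal N(\theta^*,(\sigma_1/L)^2I)$. Let $|\mathcal S_j|=n$ for $j\ge1$, and let $\Theta$ be the ball of radius $4(\sigma_1/L)\sqrt{d/n_0}$ around the origin. Assumptions 1–4 hold with arbitrarily small $\alpha_1,\alpha_2,\sigma_2$, so (3) is no restriction.

*Theorem 2:* Fix $T$ and any server algorithm based on $\mathcal S_0$ and the received messages. In each case below, there are a $\theta^*\in\Theta$ and an attack under which the error is at least the stated amount with probability at least $1/16$.

(a) Fix any schedule $(\mathcal B_t)_{t\le T}$. The attack uses either this schedule or its complement $([m]\setminus\mathcal B_t)_{t\le T}$, and the amount is $c(\sigma_1/L)\sqrt{d/n_0}$.

(b) Fix an integer $p=\epsilon m<m/2$. The attack uses the same $p$ workers in all rounds, and the amount is

$$\frac{c\sigma_1}{L}\min\left\{\sqrt{\frac d{n_0}},\ \sqrt{\frac d{\gamma mn}}+\epsilon\sqrt{\frac{\log(e/\gamma)}n}\right\}.$$

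*Proof:* See Appendix D. ■

By (a), no algorithm improves on $\sqrt{d/n_0}$ at $\epsilon=1/2$. Moreover, an improvement on any schedule with $\epsilon>1/2$ would forfeit the improvement on its complement. For fixed $\delta$, part (b) matches Theorem 1 up to constants when $\epsilon$ is bounded away from zero or $d\ge m$. In general, a factor $\sqrt{\log(1/\epsilon)}$ remains in the second term. The spectral decoder is optimal up to constants when $d\ge\epsilon m$.

Part (a) also explains why we do not compare with [1, Theorem 2]. For $p\ge m/2$, the radius stated there tends to zero as $n$ grows with $n_0$ fixed, which is impossible. Inequality (20) of that paper does not follow from its selection rule, which measures distances from $\nabla\overline f^{(0)}$ and not from $\nabla F$.

Finally, the exponent in (9) must involve $\gamma T$ rather than $T$.

*Theorem 3:* Let $m$ be even and $1\le k\le T$. There is a family of problems with $d=1$, $L=1/2$, $M=M'=\sigma_1=2$ and $\sigma_2=\alpha_1=\alpha_2=1$ with the following property. For every $n$ and every server algorithm, some problem in the family and some attack with $\gamma T=k$ cause an error of at least $(16n_0)^{-12k-3}$ with probability at least $1/4$.

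*Proof:* See Appendix E. ■

For this family and fixed $\delta$, condition (3) allows $\beta=n_0^{-1/3}$ when $n_0$ is large and $m,n\le\exp(n_0^{1/4})$. The first term of (9) is then $O(n_0^{-\gamma T/6})$, so its exponent has the right order.

## VI. Conclusion

We have shown that the accuracy attainable against an unrestricted Byzantine adversary is governed by the overall fraction of corrupted messages. Below one half, the server can recover essentially the optimal honest-majority accuracy, without knowing the fraction and however the corruptions are timed. At one half, the bound of Cao and Lai cannot be improved.

The results are theoretical: the constants are large, and we report no experiments. It remains to settle the factor $\sqrt{\log(1/\epsilon)}$ and to determine the best polynomial-time accuracy when $d<\epsilon m$.

## Appendix A: Proof of Proposition 1

Let $Y$ be a convex combination of independent $(\sigma,\alpha)$-sub-exponential vectors, with coefficients at most $1/N$. For a unit vector $v$, Chernoff's bound gives $\Pr\{\langle Y,v\rangle>t\}\le\exp(-\frac N2\min\{t^2/\sigma^2,t/\alpha\})$. The sphere has a $1/2$-net of size at most $5^d$ [23], so

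$$\Pr\{\|Y\|>2t\}\le5^d\exp\big(-\tfrac N2\min\{t^2/\sigma^2,t/\alpha\}\big).\tag{10}$$

By (3), $\Delta_0$ and $\phi(1)$ are at most $\sigma_1^2/\alpha_1$. The quadratic term is therefore the minimum in the next three applications of (10). The bounds on $u^*$ and $\bar\zeta_{[m]}$ each fail with probability at most $5^de^{-2\ell}\le\delta/8$. The bound on $\bar\zeta_B$ fails for some $B$ with probability at most

$$\sum_{k=1}^m\binom mk5^de^{-2\ell}(em/k)^{-2k}\le\frac\delta8\sum_{k\ge1}e^{-k}\le\frac\delta8.$$

Let $\tilde\zeta_j=\zeta_j\mathbf 1\{\|\zeta_j\|\le\sigma_1^2/\alpha_1\}$. This equals $\zeta_j$ when the subset bounds hold. For unit $v$ and all $t>0$, we have $\Pr\{|\langle\tilde\zeta_j,v\rangle|>t\}\le2e^{-nt^2/(2\sigma_1^2)}$. Integration gives $\mathbb E\exp(n\langle\tilde\zeta_j,v\rangle^2/(4\sigma_1^2))\le3$. By independence,

$$\Pr\Big\{\sum_j\langle\tilde\zeta_j,v\rangle^2>8\sigma_1^2(m+\ell)/n\Big\}\le3^me^{-2(m+\ell)}.$$

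Take a union bound over the net. Passing to all unit vectors costs a factor $4$. This proves the last bound in (5), with additional failure probability at most $\delta/8$.

For $E_j$ we use a peeling argument, as in [1], [2]. For $0\le i<J$, let $R_i=2^i\Delta_*/L$. Cover $\{\theta\in\Theta:\|\theta-\theta^*\|\le R_i\}$ to within distance $qLR_i/(8M')$ by at most $(17M'/(qL))^d$ of its points. By (10) and Assumption 3, the inequality $\|E_j(\theta')\|\le qL\|\theta'-\theta^*\|/4$ holds at all points $\theta'$ of all these nets, except with probability

$$J\big(85M'/(qL)\big)^de^{-c|\mathcal S_j|/\Lambda}.$$

By (3), this is at most $\delta/8$ for $j=0$ and at most $\delta/(8m)$ for $j\ge1$. Outside an event of probability $\delta/4$, every $E_j$ is $2M'$-Lipschitz. Given $\theta$, take the least $i$ with $\|\theta-\theta^*\|\le R_i$. Then $\|E_j(\theta)\|\le qLR_i/2\le q(L\|\theta-\theta^*\|+\Delta_*)$.

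The failure probabilities sum to at most $\delta$. ■

## Appendix B: Proof of Lemma 2

Let $\mathcal H$ and $\mathcal B$ be the honest and Byzantine sets of the round. We use $q\le10^{-3}$. Since $\omega\le6q(\|x-y\|+\|y-u^*\|+\Delta_*)$, any bound $\|y-u^*\|\le Q+\omega$ implies

$$\|y-u^*\|\le1.01\,(Q+6q\|x-y\|+6q\Delta_*).\tag{11}$$

Parts (ii) and (iii) follow by applying (11) to the bounds below.

*Subset decoder.* For nonempty $B\subseteq\mathcal H$, (5) and (7) give $\|\bar z_B-u^*\|\le\phi(|B|)+\omega$. Therefore

$$\|\bar z_B-\bar z_{\mathcal H}\|\le2\phi(|B|)+2\omega,\qquad \omega\le6q\big(\|x-\bar z_{\mathcal H}\|+2\phi(|B|)+\omega\big).$$

The second inequality gives $2\omega\le13q\|x-\bar z_{\mathcal H}\|+\phi(|B|)$. Hence $\mathcal H$ is coherent, which proves (i).

Let $G=A\cap\mathcal H$, so that $|G|\ge a-b$. Applying (1) to $G$ gives

$$\|y-u^*\|\le4\phi(a-b)+13q\|x-y\|+\omega,$$

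which proves (ii).

If $b\le m/4$, then $|G|\ge m-2b\ge m/2$ and $|A\setminus G|\le b$. We have $\sum_G(z_j-y)=-\sum_{A\setminus G}(z_j-y)$. By (1), (5) and the monotonicity of $k\phi(k)$,

$$\|\bar z_G-y\|\le\frac{2b}m\big(3\phi(b)+13q\|x-y\|\big),\qquad \|\bar\zeta_G\|\le\frac2m\big(m\Delta_*+2b\,\phi(2b)\big).$$

So $\|y-u^*\|\le10\frac bm\phi(b)+2\Delta_*+7q\|x-y\|+\omega$, which proves (iii).

*Spectral decoder, part (i).* We first show that the list contains a point near $u^*$. Let $\Gamma=m(\nu+\omega)^2$. By (5) and (7), $\sum_{\mathcal H}(z_j-u^*)(z_j-u^*)^\top\preceq\Gamma I$. In a given pass, let $\pi_{\mathcal H}$ be the total honest weight and $\mu_{\mathcal H}$ the weighted honest mean. Then

$$\sum_{\mathcal H}\pi_j(z_j-\mu_{\mathcal H})(z_j-\mu_{\mathcal H})^\top\preceq\Gamma I,\quad \pi_{\mathcal H}(\mu_{\mathcal H}-\mu)(\mu_{\mathcal H}-\mu)^\top\preceq\Sigma,\quad \pi_{\mathcal H}\|\mu_{\mathcal H}-u^*\|^2\le\Gamma.$$

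The first two relations give $\sum_{\mathcal H}\pi_jh_j\le8\Gamma/\lambda_8+1$, while $\sum_j\pi_jh_j=8$. So, as long as $\lambda_8\ge8\Gamma$, at most a quarter of the removed weight is honest, and $\pi_{\mathcal H}>m/4$ persists.

The loop must therefore reach a pass with $\lambda_8<8\Gamma$. In the first such pass, the last two relations give $\|(I-P)(\mu-u^*)\|\le(\sqrt{32}+2)(\nu+\omega)$. Also $\sum_{\mathcal H}\|P(z_j-u^*)\|^2\le8\Gamma$, so some $j$ has $\|P(z_j-u^*)\|\le4(\nu+\omega)$. By orthogonality, the corresponding center satisfies $\|u-u^*\|\le9(\nu+\omega)$.

For this center, $\omega\le6q(\|x-u\|+10\nu+9\omega)$, and hence $\omega\le7q(\|x-u\|+10\nu)$. Every honest $j$ then has $\|z_j-u-\zeta_j\|\le9\nu+10\omega\le\xi_u$. Taking $(a^{(j)},v_j)=(1,\zeta_j)$ on $\mathcal H$ and $(0,z_j-u)$ on $\mathcal B$ is feasible in (2). This proves (i).

*Spectral decoder, parts (ii) and (iii).* Now let $u$ be the selected center. Put $k=a-b$, $a_{\mathcal H}=\sum_{\mathcal H}a^{(j)}\ge k$, and $y_{\mathcal H}=\sum_{\mathcal H}a^{(j)}z_j/a_{\mathcal H}$. By Cauchy–Schwarz, whenever $0\le s_j\le a^{(j)}$,

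$$\Big\|\sum_js_jv_j\Big\|\le\nu\Big(m\sum_js_j\Big)^{1/2}.\tag{12}$$

The same bound holds for $\sum_js_j\zeta_j$ with $0\le s_j\le1$. Consequently, $\|y-u\|$ and $\|y_{\mathcal H}-u\|$ are at most $\psi(k)+\xi_u$, and $\|y_{\mathcal H}-u^*\|\le\psi(k)+\omega$.

Since $\nu\le\psi(k)$, the inequality $\xi_u\le10\nu+70q(\|x-y\|+\psi(k)+\xi_u)$ gives $\xi_u\le11\psi(k)+76q\|x-y\|$. Thus

$$\|y-u^*\|\le25\psi(k)+152q\|x-y\|+\omega,$$

which proves (ii).

If $b\le m/4$, then $a_{\mathcal H}\ge k\ge m-2b\ge m/2$. Hence $\xi_u\le16\nu+76q\|x-y\|$ and $\|y-u\|\le2\nu+\xi_u$. Using $a_{\mathcal H}(y_{\mathcal H}-y)=-\sum_{\mathcal B}a^{(j)}(z_j-y)$ and (12),

$$\|y_{\mathcal H}-y\|\le\frac2m\big(\nu\sqrt{mb}+b(2\nu+2\xi_u)\big)\le36\nu\sqrt{b/m}+76q\|x-y\|.$$

The sum $\sum_{\mathcal H}a^{(j)}\zeta_j$ is obtained from $\sum_{j=1}^m\zeta_j$ by removing weight at most $2b$. So $\|y_{\mathcal H}-u^*\|\le2\Delta_*+3\nu\sqrt{b/m}+\omega$. As $\nu\sqrt{b/m}=\frac bm\psi(b)$, part (iii) follows. ■

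## Appendix C: Proof of Proposition 2

*Step 1: The scale at which a vote fails.* Consider the vote at time $t\ge0$; at $t=0$ all centers are $0$. Let $i\in\{1,\dots,K\}$ be the first level with $\|c_i-u^*\|>5r_i$, and take $i=K+1$ if there is none. Put $\kappa_t=r_i\le\Delta_0/2$. We have $\|c_{i-1}-u^*\|\le10\kappa_t$, using (4) when $i=1$. The later moves total at most $22\kappa_t$. Hence

$$\|x_t-u^*\|\le32\kappa_t.\tag{13}$$

*Step 2: A failure needs inaccurate weight at that scale.* Let $V(r)$ be the total weight of the inaccurate rounds $s\le T$ with $3r<\|y_s-u^*\|\le23r$. We claim that, for $t\le T$,

$$\kappa_t\ge\tau\quad\Longrightarrow\quad N_t(u^*,\kappa_t)\le V(\kappa_t).\tag{14}$$

Here $i\le K$, because $r_{K+1}<\Delta_*\le\tau$. If the left side is positive, some $y_s$ with $s\le t$ lies within $r_i$ of $u^*$. It is then within $11r_i$ of $c_{i-1}$, so it was a candidate at level $i$. Therefore

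$$N_t(u^*,r_i)\le N_t(y_s,2r_i)\le N_t(c_i,2r_i).$$

Since $5r_i<\|c_i-u^*\|\le21r_i$, every round counted on the right has its estimate at a distance in $(3r_i,23r_i]$ from $u^*$. Its radius is at most $2r_i$, and $\tau\le r_i$, so it is inaccurate. This proves (14).

*Step 3: An accurate round votes at a finer scale.* Recall that $256q=\beta/128$. If round $s$ is accurate, (13) gives $\rho_s\le\frac\beta{128}(32\kappa_{s-1}+\rho_s+\tau)$. So $\rho_s+\tau\le\beta\kappa_{s-1}/2+2\tau$. Consequently,

$$\text{round }s\text{ is counted in }N_t(u^*,r)\text{ whenever }t\ge s\text{ and }r\ge\max\{\beta\kappa_{s-1},4\tau\}.\tag{15}$$

*Step 4: Accounting backward in time.* If $\kappa_T<4\tau$, then (13) proves the proposition. Otherwise, set $t_0=T$. Given $t_j$, find the last accurate round $s\le t_j$ with $\beta\kappa_{s-1}>\kappa_{t_j}$. Call this round *selected*, and set $t_{j+1}=s-1$. Stop when no such round exists, say at $j=Q$. Then

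$$\kappa_{t_{j+1}}>\kappa_{t_j}/\beta\ge8\kappa_{t_j}\quad(0\le j<Q).\tag{16}$$

In particular, every $\kappa_{t_j}$ is at least $4\tau$.

Consider an accurate round $s$ that is not selected. Either $t_{j+1}+1<s\le t_j$ for some $j<Q$, or $s\le t_j$ with $j=Q$. In both cases $\beta\kappa_{s-1}\le\kappa_{t_j}$, so by (15) the round is counted in $N_{t_j}(u^*,\kappa_{t_j})$. By (16), the intervals $(3\kappa_{t_j},23\kappa_{t_j}]$ are disjoint. Thus (14) gives

$$W^+\le\sum_{s\text{ selected}}w_s+\sum_{j=0}^QV(\kappa_{t_j})\le\sum_{s\text{ selected}}w_s+W^-.\tag{17}$$

There are $Q$ selected rounds, each of weight at most $1$, so $Q\ge W^+-W^-$. If all rounds are accurate and have positive weight, (17) forces every round to be selected, so $Q=T$. Finally, (16) gives $\kappa_T\le\beta^Q\Delta_0/2$, and (13) completes the proof. ■

## Appendix D: Proof of Theorem 2

We use two indistinguishable experiments, as is standard in robust estimation (see [4]), and arrange that they share the server's data. Rescale so that $\sigma_1/L=1$, and give the parameter the prior $\mathcal N(0,I/n_0)$.

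We will couple two copies $(\theta,\mathcal S_0,\mathcal S_1,\dots,\mathcal S_m)$ and $(\theta',\mathcal S_0,\mathcal S_1',\dots,\mathcal S_m')$ of the experiment. An adversary in either copy can sample the other from its conditional law. Suppose that, with probability at least $1/4$, we have $\|\theta-\theta'\|\ge r$ and the two adversaries produce the same messages. Then in one copy the error is at least $r/2$ with probability at least $1/8$. The prior puts mass at most $1/16$ outside $\Theta$. Hence some $\theta^*\in\Theta$ has this error with probability at least $1/16$.

For $Z\sim\mathcal N(0,I_d)$, Markov's inequality and the chi-square Chernoff bound give

$$\Pr\{\sqrt d/4\le\|Z\|\le4\sqrt d\}\ge1-\tfrac1{16}-\tfrac{\sqrt e}4>\tfrac12.\tag{18}$$

*Part (a).* Take the copies conditionally independent given $\mathcal S_0$. Then $\theta-\theta'\sim\mathcal N(0,I/n_0)$. In round $t$, let the workers in $\mathcal B_t$ answer from $\mathcal S_j'$ and the others from $\mathcal S_j$. This uses the given schedule in the first copy and its complement in the second. By (18), we may take $r=\frac14\sqrt{d/n_0}$.

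*Part (b).* Let $k=m-2p=\gamma m$. Suppose $\mathcal S_j=\mathcal S_j'$ for $k$ workers. Split the other workers into two groups of size $p$, and let each group answer from a different copy. Each copy then has $p$ attackers, and the messages agree. We use two couplings.

First, take the copies conditionally independent given $\mathcal S_0,\dots,\mathcal S_k$. Then $\theta-\theta'\sim\mathcal N(0,\frac2{2n_0+kn}I)$. Since $n_0\le kn$, (18) gives $r=c\sqrt{d/(kn)}$.

Second, define $z\ge0$ by $\Pr\{|Z_1|>z\}=\gamma$, and let $v=\min\{n_0^{-1/2},z/(2\sqrt{dn})\}$. The posterior given $\mathcal S_0$ has covariance $I/(2n_0)$. So we can draw $\theta$ and $\theta'$ from it with a correlation that makes $\theta-\theta'\sim\mathcal N(0,v^2I)$. Given these, couple each pair $(\mathcal S_j,\mathcal S_j')$ maximally, independently over $j$. A pair coincides with probability $\Pr\{|Z_1|>\sqrt n\|\theta-\theta'\|/2\}$.

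By (18), with probability at least $1/2$ we have $v\sqrt d/4\le\|\theta-\theta'\|\le2z/\sqrt n$. Each pair then coincides with probability at least $k/m$. A binomial variable with integer mean has that mean as a median [24], so at least $k$ pairs coincide with conditional probability at least $1/2$. This gives $r=c\min\{\sqrt{d/n_0},z/\sqrt n\}$.

The square $[-z,z]^2$ lies in the disc of radius $\sqrt2z$, so $4\epsilon^2\le1-e^{-z^2}$. Hence

$$z^2\ge\max\{4\epsilon^2,\log(1/(2\gamma))\}\ge\epsilon^2\log(e/\gamma).$$

Taking the better of the two couplings proves (b). ■

## Appendix E: Proof of Theorem 3

*The family.* Let $\mu=1/(4n_0)$, $s_i=(\mu/4)^i$, $H=12k+3$, and $\Theta=[-2,2]$. Index a binary tree of depth $H$ by strings $v$ of signs. Define

$$c_\emptyset=0,\qquad c_{v\pm}=c_v\pm\mu s_{|v|},\qquad U_v=[c_v-2s_{|v|},\,c_v+2s_{|v|}],$$

$$\chi_v(\theta)=\min\{s_{|v|},\,(2s_{|v|}-|\theta-c_v|)_+\}.$$

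The intervals of the two children of $v$ are disjoint and lie in the region where $\chi_v=s_{|v|}$. Hence at almost every $\theta$, at most one $\chi_v$ has nonzero slope.

A problem is specified by a sign $\varsigma_v$ at each internal node. A sample consists of independent variables $X_v\in\{\pm1\}$ with means $\mu\varsigma_v$, and

$$\nabla f(X,\theta)=\theta-\sum_{|v|<H}X_v\chi_v(\theta).$$

The sum is $1$-Lipschitz and has absolute value at most $2$. The slopes of $\nabla F$ lie in $[1-\mu,1+\mu]$. The zero of $\nabla F$ is $c_{v^*}$, where $v^*$ is the leaf reached by following the signs from the root. Hoeffding's lemma now gives Assumptions 2 and 3 with the stated constants. Distinct leaves have centers at least $4s_H$ apart.

*The first $k$ rounds.* Draw the signs independently and uniformly. Given $\mathcal S_0$, they remain independent. Each takes either value with probability at most $2/3$, because $((1+\mu)/(1-\mu))^{n_0}\le e^{2/3}<2$.

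Leave the first $k$ rounds unattacked. After each broadcast $\theta$, reveal the sign and all workers' data at every internal node with $\theta\in U_v$. These nodes form a path from the root, and their data determine the replies. The unrevealed signs keep their independent posterior laws.

A broadcast reveals more than $i$ new nodes on the path to $v^*$ only if $i$ unrevealed signs take prescribed values. The expected number of such new nodes is therefore at most $\sum_{i\ge0}(2/3)^i=3$. By Markov's inequality, with probability at least $3/4$, at most $12k$ nodes of this path are revealed after $k$ rounds. In that case the path enters a wholly unrevealed subtree of height at least $3$, and no leaf has posterior probability above $(2/3)^3<1/3$.

*The remaining rounds.* The adversary draws a second copy of the signs and the workers' data from their conditional law given $\mathcal S_0$ and everything revealed. The two copies have different leaves with probability at least $\frac34\cdot\frac23=\frac12$. From round $k+1$ on, half of the workers answer from each copy.

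In both copies $\epsilon=(T-k)/(2T)$, so $\gamma T=k$, and the server sees the same messages. In one of them, the error is at least $2s_H$ with probability at least $1/4$. Since $s_H=(16n_0)^{-12k-3}$, averaging over the signs proves the theorem. ■
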